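# A Short Proof for Correlation Clustering in MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ParallelPivot is the MapReduce algorithm of Chierichetti, Dalvi, and Kumar for correlation clustering. They proved that on complete signed graphs, with sampling parameter $0<\epsilon<1/7$, its expected cost is at most $1+\frac{2}{1-7\epsilon}$ times the optimum. We give a shorter proof, which charges the mistakes of the algorithm directly to those of an optimal clustering. It needs no linear program, no packing of triangles, and no estimate of where the first pivot falls. Its one probabilistic lemma is an application of inclusion–exclusion, and the same lemma bounds the number of rounds. For the same algorithm on complete signed graphs, the proof gives the better expected factor $1+\frac{2}{1-2\epsilon}$ for all $0<\epsilon<1/2$.

**Keywords:** Correlation clustering; Parallel algorithms; Charging arguments.

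## 1. INTRODUCTION

Correlation clustering turns pairwise judgments of similarity into a partition. Every pair of nodes is labeled positive or negative, and a partition makes a mistake whenever it separates a positive pair or joins a negative one. Bansal, Blum, and Chawla [3] posed the problem of minimizing the number of mistakes and proved it NP-hard. It is a standard model for deduplicating records and for finding communities, two tasks whose inputs often exceed the memory of one machine.

The Pivot algorithm of Ailon, Charikar, and Newman [1] repeatedly deletes a random node and its positive neighbors as one cluster. It is a 3-approximation in expectation, but it may take a linear number of steps. Chierichetti, Dalvi, and Kumar [8] introduced ParallelPivot, which chooses many pivots at once, at a rate set by a parameter $\epsilon$. Their main theorem [8, Theorem 4] gives the expected factor $1+\frac{2}{1-7\epsilon}$ on complete graphs when $0<\epsilon<1/7$.

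Their proof has three stages. It assigns a probability to every *bad triangle*, that is, every triple with exactly two positive pairs. It uses Bayes' rule to estimate where the first pivot falls among the bad triangles through a given pair. It then scales the probabilities into a feasible solution of a dual linear program.

**Our results.** We prove the theorem without these stages, and obtain the expected factor $1+\frac{2}{1-2\epsilon}$ on complete graphs for all $0<\epsilon<1/2$. This implies the original statement. At $\epsilon=1/14$, for example, the guarantee improves from $5$ to $10/3$.

The idea is to let the mistakes of the optimum pay for the additional mistakes of the algorithm. Suppose the optimum errs on $\{u,v\}$, and let $S$ be the set of remaining positive neighbors of $u$ or $v$. The pair pays $|S|$ for each of its ends that becomes a pivot, and these payments cover all additional mistakes. If nodes are sampled with probability $p$, the pair expects to pay at most $2p|S|$ in a round. In the same round a pivot lands in $S$, and destroys the pair, with probability at least $(1-2\epsilon)p|S|$. A pair is destroyed only once, so its expected total payment is at most $2/(1-2\epsilon)$.

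The full proof consists of Lemma 1, Lemma 3, and Theorem 4, and relies on no earlier result about clustering. We also rederive the round bound of [8], extend the guarantee to weighted complete graphs with probability constraints, and show that a loss linear in $\epsilon$ is unavoidable for this algorithm.

## 2. RELATED WORK

We discuss analyses of Pivot, then its parallel versions, and then the tools we borrow.

The analysis in [1] builds a fractional packing of bad triangles, using the fact that every clustering errs on each of them. Our Lemma 3 rests on the same obstruction, but assigns no weights to triangles. Chawla, Makarychev, Schramm, and Yaroslavtsev [7] compare the expected cost of one pivot step with the expected budget of the pairs that the step deletes, and verify the comparison triple by triple. This accounting has since been used against an optimal clustering [6, 10]. We borrow its principle that a pair is deleted only once. Those analyses treat one uniformly random pivot at a time, whereas our comparison is made for a single pair and allows simultaneous, nonuniform pivots. Measuring the output against an arbitrary reference clustering, as Theorem 4 does, is the viewpoint of Ailon and Liberty [2].

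The only earlier proof we know for ParallelPivot is the original one. The balance between a cost of about $|S|$ and a probability of about $2/|S|$ already appears there, with $S$ a union of bad triangles. The closest later argument is that of Pan et al. [12], for the related algorithm ClusterWild!. It replaces duality by double counting, but keeps both the triangle probabilities and the conditional estimate, and its guarantee has an additive term. Other parallel algorithms simulate Pivot exactly [5, 9, 12], or truncate the simulation after $O(1/\epsilon)$ rounds [4]. They have better guarantees than ParallelPivot, but their proofs build on the theorem of [1] and do not cover ParallelPivot.

Lemma 1 is the kind of estimate that Luby [11] used for maximal independent sets, including its reliance on pairwise independence alone. The degree-halving argument in Corollary 2 is from [8]. Our contribution is the charging rule of Lemma 3 and the short analysis that it permits.

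## 3. BACKGROUND

Let $G$ be a complete graph on a set $V$ of $n\ge2$ nodes, with every pair labeled *positive* or *negative*. A *clustering* is a partition of $V$.

**DEFINITION 3.1 (MISTAKES).** *A mistake of a clustering is a positive pair whose nodes lie in different clusters, or a negative pair whose nodes lie in the same cluster. The cost of a clustering is its number of mistakes, and $\mathrm{OPT}$ is the least possible cost.*

The algorithm works in rounds and deletes nodes as it clusters them. Within a round, all notation refers to the graph that remains at the start of that round. We write $\Gamma^+(v)$ for the set of positive neighbors of $v$, which excludes $v$ itself. We write $\deg^+(v)=|\Gamma^+(v)|$ and $\Delta^+=\max_v\deg^+(v)$.

## 4. THE ALGORITHM AND ITS ANALYSIS

### 4.1 The parallel pivot algorithm

The following restates Algorithm 3 of [8]. One pass through the loop is a *round*.

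> **Algorithm 1** ParallelPivot$(G,\epsilon)$
>
> 1. Draw a uniformly random order $\pi$ of $V$.
> 2. While a positive pair remains:
>    - (a) Activate each remaining node independently with probability $p=\epsilon/\Delta^+$, using fresh randomness.
>    - (b) Let $P$, the set of *pivots*, consist of the active nodes with no active positive neighbor.
>    - (c) Open a cluster for each pivot. Every other node with a positive neighbor in $P$ joins the cluster of its $\pi$-first such neighbor.
>    - (d) Output these clusters and delete their nodes.
> 3. Output each remaining node as a singleton.

No two pivots are positive neighbors, and every positive neighbor of a pivot is deleted in that round.

### 4.2 Analysis

**Number of rounds.** Both guarantees come from one estimate: a small set contains a pivot with nearly the probability that the union bound allows.

**LEMMA 1.** *Let $0<\epsilon\le1/2$, and condition on everything that precedes a round. For every set $S$ of remaining nodes,*
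$$\Pr[S\cap P\ne\emptyset]\ \ge\ p|S|\left(1-\epsilon-\frac{p|S|}{2}\right).$$

PROOF. Any two nodes are both active with probability $p^2$. So each node is a pivot with probability at least $p-\Delta^+p^2=(1-\epsilon)p$, and any two nodes are both pivots with probability at most $p^2$. By inclusion–exclusion,
$$\Pr[S\cap P\neq\emptyset]\ \ge\ |S|(1-\epsilon)p-\binom{|S|}{2}p^2,$$
which implies the claim. $\square$

**COROLLARY 2.** *Let $0<\epsilon\le1/2$ and $c>0$, and let $\Delta_0\ge1$ be the maximum positive degree of the input. With probability at least $1-n^{-c}$, Algorithm 1 stops within $(1+\log_2\Delta_0)\,k$ rounds, where $k=\lceil 8(c+2)\epsilon^{-1}\ln n\rceil$. In particular, it stops almost surely.*

PROOF. Call $v$ *heavy* in a round if $\deg^+(v)>\Delta^+/2$. By Lemma 1 with $S=\Gamma^+(v)$, a heavy node is deleted with probability at least $\frac\epsilon2(1-\frac{3\epsilon}2)\ge\frac\epsilon8$.

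Split the rounds into blocks of $k$, and consider a block that starts with maximum positive degree $D \ge 1$. Degrees never increase, so a node that ends the block with degree above $D/2$ has survived $k$ rounds while heavy. For each node this has probability at most $(1-\epsilon/8)^k\le n^{-c-2}$.

Take a union bound over the nodes and over the first $1+\lfloor\log_2\Delta_0\rfloor\le n$ blocks. With probability at least $1-n^{-c}$, each of these blocks at least halves $\Delta^+$, and then no positive pair remains. $\square$

**Approximation factor.** Fix any clustering $\mathcal C^*$ of $V$, and let $M$ be its set of mistakes. Call a mistake of the algorithm *new* if it is not in $M$. In each round that starts with both of its ends present, a pair $e=\{u,v\}\in M$ *pays*
$$|e\cap P|\cdot|S_e|,\qquad\text{where } S_e=\Gamma^+(u)\cup\Gamma^+(v).$$
It pays nothing in other rounds.

**LEMMA 3.** *In every terminating run, the number of new mistakes is at most the total amount paid.*

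PROOF. Let $\{x,y\}$ be a new mistake. Step 3 treats the pairs of its nodes correctly, so some round deletes $x$ or $y$. Consider the first such round. Let $z$ be its $\pi$-first pivot that equals, or is a positive neighbor of, $x$ or $y$. By step 2(c), the cluster $C$ of $z$ satisfies
$$C\cap\{x,y\}=\bigl(\{z\}\cup\Gamma^+(z)\bigr)\cap\{x,y\}\neq\emptyset. \tag{1}$$

Let $C^*$ be the cluster of $z$ in $\mathcal C^*$. If $C^*\cap\{x,y\}$ were this same nonempty set, the two clusterings would treat $\{x,y\}$ alike, and the mistake would not be new. So one of the two nodes, say $x$, lies in exactly one of $C$ and $C^*$. Then $x\ne z$, and by (1), $x\in C$ exactly when $\{z,x\}$ is positive. Hence $e=\{z,x\}$ belongs to $M$. Since $\{x,y\}\notin M$, we also have $y\ne z$.

Next, $y\in S_e$. If $\{x,y\}$ is positive, then $y\in\Gamma^+(x)$. If it is negative, the algorithm has put both nodes in $C$, so $y\in\Gamma^+(z)$.

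Thus the mistake is determined by a pair $e\in M$ present in this round, a node $z\in e\cap P$, and a node $y\in S_e$. The number of choices of $z$ and $y$ is exactly what $e$ pays in the round. $\square$

The main theorem follows by comparing what a pair pays with its chance of being destroyed.

**THEOREM 4.** *Let $G$ be a complete signed graph and let $0<\epsilon<1/2$. For every clustering $\mathcal C^*$, with set of mistakes $M$, Algorithm 1 makes at most $\frac{2}{1-2\epsilon}|M|$ new mistakes in expectation. In particular, its expected cost is at most*
$$\left(1+\frac{2}{1-2\epsilon}\right)\mathrm{OPT}.$$

PROOF. Fix $e\in M$. Let $X_r$ be its payment in round $r$, and let $D_r$ be the event that round $r$ is the first to delete an end of $e$.

Condition on everything before round $r$, and suppose that the round takes place with both ends of $e$ present. Each end is a pivot with probability at most $p$. A pivot in $S_e$ deletes an end of $e$, and $p|S_e|\le2p\Delta^+=2\epsilon$. Using Lemma 1 for the second inequality,
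$$E[X_r]\le 2p|S_e|\qquad\text{and}\qquad\Pr[D_r]\ge(1-2\epsilon)\,p|S_e|.$$
After any other history, $X_r=0$. Therefore $E[X_r]\le\frac{2}{1-2\epsilon}\Pr[D_r]$ holds without conditioning. The events $D_r$ are disjoint, so
$$E\Big[\sum_r X_r\Big]\le\frac{2}{1-2\epsilon}\sum_r\Pr[D_r]\le\frac{2}{1-2\epsilon}.$$

Summing over $e\in M$ and applying Lemma 3 gives the first claim. For the second, take $\mathcal C^*$ optimal, and note that at most $|M|=\mathrm{OPT}$ of the algorithm's mistakes are not new. $\square$

The proofs never use the randomness of $\pi$. They also use only that, given the past, the activations in a round are *pairwise* independent, each with probability $p$. So Corollary 2 and Theorem 4 hold for any fixed order and any such sampling.

**Tightness of the approximation factor.** The bound in Theorem 4 is $3+O(\epsilon)$ as $\epsilon\to0$. The following example shows that the linear term cannot be removed. Fix $0<\epsilon<1/2$. Take a positive clique $K$ on $k\ge3$ nodes, and add a node $u$ whose only positive neighbor is $v\in K$. Then $\mathrm{OPT}=1$ and $p=\epsilon/k$.

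The first round with a pivot determines the output, since it leaves at most a positive clique, which ends up as one cluster. The cost is $k-1$ if $v$ is a pivot or joins $u$, and it is $1$ otherwise.

Put $q=1-p$. In one round, $K\setminus\{v\}$ contains a pivot with probability $\lambda=(k-1)pq^{k-1}$, and some pivot exists with probability $\lambda+O(p)$. The node $v$ is a pivot with probability $pq^k$. The node $u$ is a pivot with probability $pq$, and is one together with a pivot of $K$ with probability $p\lambda$. In the latter case $\pi$ favors $u$ with probability $1/2$, so $v$ joins $u$ with probability $pq-p\lambda/2$. As $k\to\infty$ we have $\lambda\to\epsilon e^{-\epsilon}$, and the expected cost is
$$1+(k-2)\,\frac{p\,(q^k+q-\lambda/2)}{\lambda+O(p)}\ \longrightarrow\ 2+e^{\epsilon}-\frac\epsilon2\ >\ 3+\frac\epsilon2 .$$

### 4.3 Weighted graphs

Suppose that every pair has nonnegative weights with $w^++w^-=1$; these are the *probability constraints*. A clustering pays $w^+$ for separating the pair and $w^-$ for joining it. Pivot has expected factor $5$ in this setting [1], and an extension to ParallelPivot is mentioned without details in [8]. Such an extension follows from Theorem 4, because $\mathcal C^*$ is arbitrary there.

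**COROLLARY 5.** *Let $0<\epsilon<1/2$, and let the weights on a complete graph satisfy the probability constraints. Label a pair positive when $w^+\ge w^-$ and negative otherwise. On these labels, Algorithm 1 has expected weighted cost at most $1+\frac{4}{1-2\epsilon}$ times the weighted optimum.*

PROOF. A clustering pays the larger weight on each of its mistakes and the smaller weight on every other pair. Let $\mathcal C^*$ attain the weighted optimum $W$. Each of its mistakes costs at least $1/2$, so $|M|\le2W$. The algorithm pays more than $\mathcal C^*$ only on new mistakes, and at most $1$ on each. By Theorem 4, its expected cost is at most $W+\frac{2}{1-2\epsilon}\cdot2W$. $\square$

## 5. CONCLUSIONS

The approximation guarantee of ParallelPivot on complete graphs reduces to one comparison, made for a single mistake of the optimum in a single round: its expected payment against its probability of being destroyed. For $0<\epsilon<1/2$, the worst-case expected factor lies between $2+e^\epsilon-\epsilon/2$ and $1+\frac{2}{1-2\epsilon}$. We leave its exact value open.
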